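\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\i}{{\mathrm{i}}}
\renewcommand{\d}{{\mathrm{d}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Nn}{\mathcal{N}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Barnes G-function and Gaussian components]{The Barnes G-function and the
Gaussian components of characteristic polynomials and generalized gamma sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_N$ be the characteristic polynomial at $1$ of a Haar unitary matrix of
size $N$. The Keating--Snaith limit suggests that $\log|Z_N|^2$ is close to a
Gaussian variable of variance $2\log(N/K)$ plus an independent remainder. We
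find how close it can be, in total variation and over all remainders. For fixed
$K$ outside a discrete set, the smallest error is asymptotic to a constant times
$(\log N)^{-m(K)}$, where $m(K)$ is the order of the first non-positive Hankel
determinant in a sequence built from the Barnes G-function. We prove that
$m(K)\sim\kappa K^3/16$ as $K\to\infty$, with
$\kappa=\pi^{-2}\big(\int_0^1\sqrt{1-w+w\log w}\,\d w\big)^2$. For small
$\alpha>0$, the largest variance which can be split off with error
$N^{-\alpha}$ is $2\log N-\frac23\log\log N+O(1)$. The same results hold, with
other constants, for the products of gamma variables studied by Nikeghbali and
Yor, and for their sums of generalized gamma convolution variables when these
have an exponential moment.
\end{abstract}
\maketitle

\section{Introduction, motivation and main results}

The Barnes G-function \cite{barnes} is the entire function
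\begin{equation}\label{barnes}
G(1+z)=(2\pi)^{z/2}e^{-((1+\gamma)z^2+z)/2}
\prod_{n\ge1}\Big(1+\frac zn\Big)^n e^{-z+z^2/(2n)},
\end{equation}
$\gamma$ being Euler's constant. It governs the Laplace transforms of the
following three sequences of centred random variables.
\begin{itemize}
\item[(a)] $X_N=\log|Z_N|^2$, where $Z_N$ is the characteristic polynomial at
$1$ of a Haar distributed matrix of $U(N)$.
\item[(b)] $X_N=\sum_{j\le N}(\log\gamma_j-\E[\log\gamma_j])$, where the
$\gamma_j$ are independent gamma variables with parameters $j$.
\item[(c)] $X_N=-\sum_{n\le N}(Y_n-\E[Y_n])$, where the $Y_n$ are independent
and $Y_n$ is the mean of $n$ independent copies of a generalized gamma
convolution (GGC) variable $Y$. This means \cite{bondesson} that
$\E[e^{-zY}]=\exp(-\int\log(1+z/\xi)\,\mu(\d\xi))$, where $\mu$ is the Thorin
measure. We assume that $\mu\ne0$ and that $Y$ has an exponential moment, that
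is, $\min\operatorname{supp}\mu>0$.
\end{itemize}
Throughout, $(X_N)$ is any one of these sequences. We attach three constants to
it:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&\sigma^2&\theta&\rho\\ \hline
\text{(a)}&2&1/2&1/4\\
\text{(b)}&1&1&1\\
\text{(c)}&\ \int\xi^{-2}\mu(\d\xi)\ &\ \min\operatorname{supp}\mu\ &
\ \exp\big(\sigma^{-2}\int\xi^{-2}\log\xi\,\mu(\d\xi)-1\big).
\end{array}
\]

\begin{prop}[Keating--Snaith \cite{KS} for (a), Nikeghbali--Yor \cite{NY} for
(b) and (c)]\label{known}
For $z$ near $0$, the limit
\begin{equation}\label{limit}
\Psi(z)=\lim_{N\to\infty}N^{-\sigma^2z^2/2}\,\E\big[e^{zX_N}\big]
\end{equation}
exists. It equals $G(1+z)^2/G(1+2z)$ in case (a) and $(2\pi/e)^{z/2}/G(1+z)$ in
case (b).
\end{prop}

In case (a), $\Psi$ is the random matrix factor in the moments conjecture for
the Riemann zeta function. The purpose of \cite{NY} was to interpret such
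factors probabilistically. The strongest interpretation one could hope for is
an identity in law
\begin{equation}\label{hope}
X_N\ \stackrel{\text{law}}{=}\ W+\sqrt v\,\Nn,\qquad v=\sigma^2\log(N/K),
\end{equation}
where $\Nn$ is a standard Gaussian variable independent of $W$, and the constant
$K$ leaves some room. The Laplace transform of $W$ would then tend to
\[
\Psi_K(z)=K^{\sigma^2z^2/2}\,\Psi(z).
\]
An obstacle is already visible in \cite{NY}: the L\'evy--Khintchine type formula
obtained there for $1/G$ involves a measure which is too singular to be a L\'evy
measure.

Jacod, Kowalski and Nikeghbali \cite{JKN} developed (\ref{limit}) into the notion
of mod-Gaussian convergence. They call it regular when it comes from a
decomposition such as (\ref{hope}), note that limiting functions need not be
characteristic functions, and ask how regularity can be recognized. Kowalski,
Najnudel and Nikeghbali \cite{KNN} characterized the limiting functions and
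viewed them as transforms of very singular distributions. Barhoumi-Andr\'eani
\cite{BA} interpreted them through a change of measure. On the quantitative
side, $\log|Z_N|$ is within $O((\log N)^{-3/2})$ of a Gaussian law in
Kolmogorov distance \cite{BHNY,FMN}, and total variation is treated in
\cite{BD}. These estimates correspond to a Gaussian $W$ in (\ref{hope}). We know
of no earlier bound on what an arbitrary $W$ can achieve.

We therefore study
\[
\Delta(X,v)=\inf_W d_{\mathrm{TV}}\big(X,\,W+\sqrt v\,\Nn\big),\qquad
D_N(K)=\Delta\big(X_N,\sigma^2\log(N/K)\big).
\]
The infimum is over all real random variables independent of $\Nn$, and
$d_{\mathrm{TV}}$ is the largest difference between the probabilities of a Borel
set. Clearly $D_N(K)$ is non-increasing in $K$. We have two aims:
\begin{itemize}
\item to find the smallest possible error in (\ref{hope});
\item to measure how far $\Psi_K$ is from being a Laplace transform.
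\end{itemize}

The two questions are linked by the Hankel determinants
\[
H_n(K)=\det\big(\Psi_K^{(i+j)}(0)\big)_{0\le i,j\le n}.
\]
Let $\phi$ be the density of $\Nn$. For $m\ge1$, let $\mathcal U_m$ be the set of
functions $u=h*\phi$, with $0\le h\le1$, such that $u\ge u(0)$ on $\mathbb R$ and
$u'(0)=\dots=u^{(2m-1)}(0)=0$. Put
\[
\mathsf c_m=\sup_{u\in\mathcal U_m}\frac{u^{(2m)}(0)}{(2m)!}.
\]

\begin{thm}\label{stair}
Fix $K>0$ and $m\ge1$, and assume that $H_n(K)>0$ for $n<m$ and $H_m(K)<0$. Then
$0<\mathsf c_m<\infty$ and, as $N\to\infty$,
\[
D_N(K)\sim \mathsf c_m\,\frac{|H_m(K)|}{H_{m-1}(K)}\,(\sigma^2\log N)^{-m}.
\]
\end{thm}

For instance, in case (a) with the Keating--Snaith normalization $K=1$, the
optimal error has exact order $(\log N)^{-2}$ (Remark \ref{example}). Our main
result identifies the growth of the exponent
\[
m(K)=\inf\{n\ge1:\ H_n(K)\le0\}.
\]
Set
\begin{equation}\label{kappa}
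\kappa=\frac1{\pi^2}\Big(\int_0^1\sqrt{1-w+w\log w}\,\d w\Big)^2\approx0.0179,
\qquad \kappa_X=\frac{\sigma^2\rho^3}{\theta}\,\kappa .
\end{equation}
Thus $\kappa_X=\kappa/16$ in case (a) and $\kappa_X=\kappa$ in case (b).

\begin{thm}\label{cubic}
The following hold.
\begin{enumerate}
\item The function $m$ is finite and non-decreasing. Moreover $H_{m(K)}(K)<0$
for all but finitely many $K$ in each bounded interval.
\item As $K\to\infty$,
\[
m(K)\sim\kappa_XK^3 .
\]
\end{enumerate}
\end{thm}

So for bounded $K$ the error in (\ref{hope}) is at least a power of $1/\log N$,
and it beats any given power once $K$ is large enough. The last theorem lets $K$
grow with $N$.

\begin{thm}\label{uniform}
The following hold.
\begin{enumerate}
\item For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever
$K\ge C_\varepsilon$ and $\log N\ge C_\varepsilon K^3$,
\[
\Big(\frac{K^3}{\log N}\Big)^{(1+\varepsilon)\kappa_XK^3}\le D_N(K)\le
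\Big(\frac{K^3}{\log N}\Big)^{(1-\varepsilon)\kappa_XK^3}.
\]
\item For every sufficiently small $\alpha>0$, as $N\to\infty$,
\[
\sup\big\{v:\ \Delta(X_N,v)\le N^{-\alpha}\big\}
=\sigma^2\Big(\log N-\frac13\log\log N\Big)+O_\alpha(1).
\]
\end{enumerate}
\end{thm}

Here is an informal reason for the cube, with $\sigma=1$. The function
$\log\Psi_K$ stops being convex at a point $R\sim\rho K$. A truncated inverse
Laplace transform of $\Psi_K$ stays positive up to about $x=R$, where its size is
$e^{-R^2/4}$, and then oscillates. Its left tail is $e^{-\theta|x|}$. A squared
polynomial of degree $2n$ which is controlled by this tail grows at most like
$e^{4\sqrt{n\theta x}}$ on the right. It can therefore detect the oscillations
only when $n$ is of order $R^3/\theta$.

Several of our tools are borrowed. Hankel determinants of moments from which a
Gaussian part has been removed were used by Lindsay \cite{lindsay} to estimate
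normal mixtures, and moment matching is a standard way to make two mixtures
close; see \cite{WY}. Proving positivity by integrating along a curve where the
integrand is real goes back to Zolotarev's formula for stable densities
\cite{zolotarev}. The comparison functions of Section \ref{sec:g} are a half-line
version of the equilibrium potentials of the theory of weighted polynomials
\cite{ST}.

The paper proceeds as follows:
\begin{itemize}
\item Section 2 gives a common representation of the three limits and the proof
of Theorem \ref{stair};
\item Section 3 contains the proof of Theorem \ref{cubic};
\item Section 4 contains the proof of Theorem \ref{uniform}.
\end{itemize}
The letters $c,C$ denote positive constants. They may depend on the sequence
$(X_N)$ and on parameters already fixed.

\section{A Thorin type representation and the proof of Theorem \ref{stair}}

\subsection{Common properties of the three sequences}
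Let $r=\min(1,\theta/2)$.

\begin{lem}\label{common}
The following hold.
\begin{enumerate}
\item Uniformly for complex $|z|\le r$,
$\E[e^{zX_N}]=N^{\sigma^2z^2/2}\Psi(z)(1+O(1/N))$.
\item For large $N$, $\int_{|t|\ge r/2}|\E[e^{\i tX_N}]|\,\d t=O(N^{-c})$.
\item There are a constant $v_0$ and a positive measure $U$, with
$\min\operatorname{supp}U=\theta$ and $U([0,\xi])\sim\sigma^2\xi^2/2$ as
$\xi\to\infty$, such that
\begin{equation}\label{thorin}
\log\Psi(z)=\frac{v_0z^2}2+\int\Big[\frac z\xi-\frac{z^2}{2\xi^2}
-\log\Big(1+\frac z\xi\Big)\Big]U(\d\xi).
\end{equation}
This formula extends $\log\Psi$ to $\C\setminus(-\infty,-\theta]$.
\item As $z\to+\infty$, $(\log\Psi)''(z)=-\sigma^2\log(z/\rho)+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\E[e^{zX_N}]=\prod_{j\le N}\varphi_j(z)$, where $\varphi_j(z)$ is
respectively (see \cite{KS} for the first)
\[
\frac{\Gamma(j)\Gamma(j+2z)}{\Gamma(j+z)^2},\qquad
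\frac{\Gamma(j+z)}{\Gamma(j)}e^{-z\Gamma'(j)/\Gamma(j)},\qquad
\exp\Big(j\int\Big[\frac z{j\xi}-\log\Big(1+\frac z{j\xi}\Big)\Big]\mu(\d\xi)\Big).
\]
In each case $\log\varphi_j(z)=\sigma^2z^2/(2j)+O(j^{-2})$ on $|z|\le r$, which
gives (1).

Each $|\varphi_j(\i t)|$ is non-increasing in $|t|$ and is $O_j(|t|^{-c})$, with
$c$ independent of $j$. In case (c) this is clear from the formula. In cases (a)
and (b) it follows from the duplication formula, Stirling's formula and
$|\Gamma(a)/\Gamma(a+\i t)|^2=\prod_{l\ge0}(1+t^2/(a+l)^2)$. Hence the product of
a fixed number of factors is integrable. Bounding the others by their values at
$t=r/2$ and using (1), we obtain (2).

By (\ref{barnes}), formula (\ref{thorin}) holds in case (b) with $v_0=1+\gamma$
and $U=\sum_{n\ge1} n\delta_n$. In case (a) the zeros at the negative integers
cancel, leaving $v_0=2(1+\gamma)$ and $U=\sum_{k\ge1}(2k-1)\delta_{k-1/2}$. In
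case (c), summing the $\log\varphi_j$ gives $v_0=\gamma\sigma^2$ and
$U=\sum_{n\ge1} n\mu_n$, where $\mu_n$ is the image of $\mu$ under
$\xi\mapsto n\xi$. Then
$U([0,x])=\frac12\int\lfloor x/\xi\rfloor(\lfloor x/\xi\rfloor+1)\mu(\d\xi)
\sim\sigma^2x^2/2$ by dominated convergence.

Finally, Barnes' expansion gives $(\log G)''(1+z)=\log z+o(1)$, hence (4) in
cases (a) and (b). In case (c),
\[
(\log\Psi)''(z)=-\int\big[1+(\log G)''(1+z/\xi)\big]\xi^{-2}\mu(\d\xi).
\]
For $z\ge1$ the bracket differs from $\log(z/\xi)$ by at most $C+\log(1+\xi)$.
Since $\int\xi^{-1}\mu(\d\xi)<\infty$, dominated convergence applies again.
\end{proof}

\begin{rem}
In the first arXiv version of \cite{NY}, the limit for general GGC variables is
written with $v_0=(1+\gamma)\sigma^2$. The value $\gamma\sigma^2$ found above is
the one which agrees with the gamma case treated in that paper.
\end{rem}

Let $L=L_K$ be the linear form on polynomials given by $L(x^k)=\Psi_K^{(k)}(0)$.
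Then $n<m(K)$ if and only if $L(P^2)>0$ for every non-zero real polynomial $P$ of
degree at most $n$. We shall often use that a non-negative polynomial on
$\mathbb R$ is a sum of two squares.

\subsection{Proof of Theorem \ref{stair}}
Let $v=\sigma^2\log(N/K)$. Define $L^{(N)}$ like $L$, but from the function
$e^{-vz^2/2}\E[e^{zX_N}]$. By Lemma \ref{common}, $L^{(N)}(x^k)\to L(x^k)$ for
each $k$. For a smooth function $u$, put
\[
T_u(y)=\sum_{k\le 2m}v^{m-k/2}u^{(k)}(0)\frac{y^k}{k!}.
\]

\begin{lem}\label{edge}
If $h$ is bounded and $u=h*\phi$, then
\[
v^m\,\E\big[h(X_N/\sqrt v)\big]=L^{(N)}(T_u)+O\big(\|h\|_\infty v^{-1/2}\big).
\]
\end{lem}

\begin{proof}
Let $p$ be the density of $X_N/\sqrt v$, and let
$p_l=\sum_{k\le l}L^{(N)}(x^k)v^{-k/2}(-1)^k\phi^{(k)}/k!$. Fourier inversion and
Lemma \ref{common}(1)--(2) give $\|p-p_{2m+2}\|_\infty=O(v^{-m-3/2})$. We use this
on $[-v,v]$. The rest of the line contributes $O(e^{-v})$ to the $L^1$ norm,
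because $\E[e^{|X_N|/\sqrt v}]$ is bounded. Hence
$\|p-p_{2m}\|_1=O(v^{-m-1/2})$, and it remains to integrate against $h$.
\end{proof}

Let $\Pi$ be the monic polynomial of degree $m$ which is $L$-orthogonal to all
polynomials of lower degree. Then $L(\Pi^2)=H_m/H_{m-1}=:-\eta_0<0$. If $q\ge0$
has degree at most $2m$ and $a$ is its coefficient of $y^{2m}$, we can write
$q=(\sqrt a\,\Pi+A)^2+B^2$ with $\deg A,\deg B<m$. Therefore
\begin{equation}\label{minq}
L(q)\ge-a\eta_0,\qquad\text{and}\qquad L(q)>0\ \text{ if }a=0,\ q\ne0 .
\end{equation}

\subsubsection{The lower bound}
The Fourier transform of a finite signed measure with compact support is of the
form $h*\phi$ with $h$ bounded. So
$u_*=\frac12+\epsilon(1-\frac{\sin x}x)^m$ belongs to $\mathcal U_m$ for small
$\epsilon>0$. Hence $0<\mathsf c_m\le\|\phi^{(2m)}\|_1$.

Let $\eta>0$. Taking a convex combination with $u_*$, we find $u\in\mathcal U_m$
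with
\[
a:=u^{(2m)}(0)/(2m)!>\mathsf c_m-\eta,\qquad u(x)-u(0)\ge c\min(1,x^{2m}).
\]
Write $q=a\Pi^2+\eta=\sum_kb_ky^k$. For $k<2m$, choose a real trigonometric
polynomial $u_k=x^k+O(x^{2m+1})$, and set
\[
\tilde u=u-u(0)+\sum_{k<2m}b_kv^{k/2-m}u_k .
\]
Then $T_{\tilde u}=q$, and $v^m\tilde u(y/\sqrt v)=q(y)+O(v^{-1/2}|y|^{2m+1})$ for
$|y|\le\sqrt v$. As $q(y)\ge c(1+y^{2m})$, we get $\tilde u\ge0$ on a fixed
neighbourhood of $0$. Outside it, $\tilde u\ge c-O(v^{-1/2})$. So $\tilde u\ge0$
everywhere for large $N$.

Moreover $\tilde u=\tilde h*\phi$, where $\tilde h$ is uniformly bounded and has
oscillation at most $1+o(1)$. For every $W$ we have
$\E[\tilde h(W/\sqrt v+\Nn)]\ge0$. Lemma \ref{edge} then yields
\[
(1+o(1))\,v^mD_N(K)\ge-L(q)+o(1)=a\eta_0-\eta+o(1).
\]
Letting $\eta\to0$, we get $\liminf v^mD_N(K)\ge\mathsf c_m\eta_0$.

\subsubsection{The upper bound}
The set $\{0\le h\le1\}$ is convex and weak-$*$ compact in $L^\infty$. The
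quantity $\E[h(W/\sqrt v+\Nn)]-\E[h(X_N/\sqrt v)]$ is affine and continuous in
$h$, and affine in the law of $W$. By the minimax theorem \cite{fan}, there is
$h_N$ in this set with
\[
D_N(K)=\inf(h_N*\phi)-\E[h_N(X_N/\sqrt v)].
\]
Put $u_N=h_N*\phi-\inf(h_N*\phi)\ge0$ and $q_N=T_{u_N}$. By Lemma \ref{edge} and
Taylor's formula,
\[
0\le v^mD_N(K)=-L^{(N)}(q_N)+o(1),\qquad q_N(y)\ge-Cv^{-1/2}|y|^{2m+1}.
\]
The coefficient of $y^{2m}$ in $q_N$ is bounded. If the other coefficients were
unbounded, a normalized subsequence would converge to a non-zero $q\ge0$ of
degree less than $2m$ with $L(q)\le0$, contradicting (\ref{minq}).

So every subsequence has a further subsequence along which $q_N\to q\ge0$ and
$h_N\to h$ weak-$*$. Since $q_N$ is bounded, $u_N^{(k)}(0)\to0$ for $0\le k<2m$.
Hence $h*\phi\in\mathcal U_m$, and the coefficient of $y^{2m}$ in $q$ is at most
$\mathsf c_m$. By (\ref{minq}), $v^mD_N(K)\to-L(q)\le\mathsf c_m\eta_0$ along this
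subsequence. This proves Theorem \ref{stair}. \qed

\begin{rem}\label{example}
In case (a) with $K=1$, formula (\ref{thorin}) gives the cumulants
$k_2=2(1+\gamma)$, $k_3=-2\pi^2$ and $k_4=84\zeta(3)$. So $H_1=k_2>0$ and
$H_2=k_2k_4+2k_2^3-k_3^2\approx-8.35$. Theorem \ref{stair} applies with $m=2$.
\end{rem}

\section{The Hankel determinants and the proof of Theorem \ref{cubic}}

Replacing $X_N$ by $X_N/\sigma$ changes $(\sigma,\theta,\rho)$ into
$(1,\sigma\theta,\sigma\rho)$. It preserves Lemma \ref{common} (for a suitable
$r\le1$), as well as $m(K)$, $D_N(K)$ and $\kappa_X$. \emph{From now on we assume
that $\sigma=1$.}

\subsection{The scaling limit}
Let $\Lambda=\log\Psi_K$. By (\ref{thorin}), $\Lambda''$ is strictly decreasing on
$(-\theta,\infty)$. By Lemma \ref{common}(4), for large $K$ it has a unique zero
$R$, and $R\sim\rho K$. All limits in this section are taken as $R\to\infty$. The
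equation $\Lambda''(R)=0$ turns (\ref{thorin}) into
\begin{equation}\label{Lambda}
\Lambda(z)=\int\Big[\frac z\xi-\log\Big(1+\frac z\xi\Big)
-\frac{z^2}{2(\xi+R)^2}\Big]U(\d\xi).
\end{equation}
An integration by parts gives
\[
\lambda_R(w):=\frac{\Lambda(Rw)}{R^2}
=w^2\int_0^\infty\Big[\frac1{\xi^2(\xi+w)}-\frac1{(\xi+1)^3}\Big]
\frac{U([0,R\xi])}{R^2}\,\d\xi .
\]
The last fraction is at most $C\xi^2$ and tends to $\xi^2/2$. Consequently
\begin{equation}\label{scaling}
\lambda_R(w)\longrightarrow\lambda(w):=\tfrac34w^2-\tfrac12w^2\log w,
\end{equation}
uniformly on bounded subsets of $\{|\arg w|\le3\pi/4\}$. The function $\lambda$ is
itself given by (\ref{Lambda}), with $R=1$ and $U=\xi\,\d\xi$.

The derivative $\lambda'(w)=w-w\log w$ increases from $0$ to $1$ on $[0,1]$.
Define
\[
V(y)=\begin{cases}
\displaystyle\max_{0\le w\le1}\big(yw-\lambda(w)\big)
=\int_0^1(y-\lambda'(w))_+\,\d w,& y\le1,\\[2mm]
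\frac34-\frac12(2-y)^2,&1\le y\le2 .
\end{cases}
\]
This function is continuous, vanishes for $y\le0$, and satisfies $V(1)=1/4$.

For $z=u+\i t$ with $t>0$, formula (\ref{Lambda}) yields
\begin{align}
\frac{\Im\Lambda'(z)}t&=\int\Big[\frac1{|\xi+z|^2}-\frac1{(\xi+R)^2}\Big]U(\d\xi)
\ \ge\ \Lambda''(|z|),\label{I1}\\
\Theta(z):=\frac{\Im\Lambda(z)}t&=\int\Big[\frac1\xi-\frac{\arg(\xi+z)}t
-\frac u{(\xi+R)^2}\Big]U(\d\xi),\label{I2}\\
S(z):=\frac{\Im(z\Lambda'(z))}t&=\int\Big[\frac1\xi
-\frac\xi{\xi^2+|z|^2+2\xi u}-\frac{2u}{(\xi+R)^2}\Big]U(\d\xi).\label{I3}
\end{align}
For real $x$, write $\Phi(z)=\Lambda(z)-xz$. Along an upper semicircle centred at
$0$, the derivative of $\Re\Phi$ with respect to $u$ is $S-x$. By (\ref{I3}), this
derivative is \emph{strictly concave in $u$}. When the radius is $R$, its value at
$u=R$ is $\Lambda'(R)-x$. We obtain two monotonicity properties:
\begin{itemize}
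\item[(M1)] in the upper half of the disc $|z|\le R$, $\Re\Phi$ decreases as $t$
increases, by (\ref{I1});
\item[(M2)] if $x\le\Lambda'(R)$, the maximum of $\Re\Phi$ on any arc of the upper
semicircle $|z|=R$ is attained at an end of the arc.
\end{itemize}
Note that $\Lambda'(R)\sim R$.

\subsection{A substitute for the density}
The function $\Psi_K$ is unbounded on vertical lines, so we truncate the inversion
integral. Let $z_*$ be the point with $|z_*|=R$, $\Re z_*=-2\theta$ and
$\Im z_*>0$. Let $\mathcal C$ be the arc of $|z|=R$ which goes from $\bar z_*$ to
$z_*$ through $R$. We define
\begin{equation}\label{deff}
f(x)=\frac1{2\pi\i}\int_{\mathcal C}e^{\Phi(z)}\d z
=\frac1\pi\Im\int_{u_0}^{z_*}e^{\Phi(z)}\d z .
\end{equation}
In the second integral $u_0>-\theta$ is arbitrary and the path lies in the upper
half-plane. By (\ref{scaling}),
\begin{equation}\label{end}
\Re\Phi(z_*)=-\tfrac34R^2+2\theta x+o(R^2).
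\end{equation}
For $|\alpha|\le\pi/2$ we have $\alpha\sin\alpha\le2(1-\cos\alpha)$, and so
\begin{equation}\label{circle}
\begin{split}
\Re\big(\lambda(e^{\i\alpha})-ye^{\i\alpha}\big)
&=\tfrac34\cos2\alpha+\tfrac\alpha2\sin2\alpha-y\cos\alpha\\
&\le-\tfrac34+(2-y)\cos\alpha-\tfrac12\cos^2\alpha
\ \le\ -\tfrac34+\tfrac12(2-y)^2 .
\end{split}
\end{equation}
We write $x_-=\max(-x,0)$.

\begin{lem}\label{bounds}
Fix $0<\theta'<\theta<\theta''<2\theta$ and $0<b<1$. Uniformly in $x$,
\begin{align}
|f(x)|&\le\exp\big(-R^2V(x/R)-\theta'x_-+o(R^2)\big)&&(x\le2R),\label{up}\\
f(x)&\ge\exp\big(-R^2V(x/R)-\theta''x_--o(R^2)\big)&&(x\le bR).\label{low}
\end{align}
\end{lem}

\begin{proof}
Suppose that $x\le\min(R,\Lambda'(R))$. In (\ref{deff}), go vertically from
$u_0\in(-\theta,R]$ to the circle, and then along the circle. By (M1) and (M2),
\[
|f(x)|\le CR\big(e^{\Phi(u_0)}+|e^{\Phi(z_*)}|\big).
\]
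For $x\le0$ take $u_0=-\theta'$, where $\Lambda(u_0)=O(\log R)$. For $x>0$ take
$u_0=Rw$, with $w$ the maximizer in the definition of $V(x/R)$. For the remaining
$x\le2R$, integrate along $\mathcal C$ and use (\ref{circle}). This proves
(\ref{up}). We prove (\ref{low}) in three steps.

\emph{Step 1: a curve on which $\Phi$ is real.}
Let $z_0=\inf\{u>-\theta:\Lambda'(u)\ge x\}$. There is $\eta\in(0,1/4)$, depending
only on $b$, such that $z_0\le(1-3\eta)R$ for large $R$. With
$\vartheta=\arg(\xi+z)$, formula (\ref{I2}) gives
\begin{equation}\label{omega}
\omega(z):=t^2\partial_t\Theta=\int(\vartheta-\sin\vartheta\cos\vartheta)\,U(\d\xi)>0,
\qquad\omega(z)\ge\frac\pi2\,U([0,u_-]).
\end{equation}
By monotone convergence, $\Theta\to+\infty$ as $t\to\infty$. As $t\to0$, $\Theta$
tends to $\Lambda'(u+)$ if $u\ge-\theta$, and to $-\infty$ if $u<-\theta$. So for
each $u<z_0$ there is a unique $t(u)>0$ with $\Theta(u+\i t(u))=x$, and it depends
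smoothly on $u$. Since $\Theta(z_0+\i t)>x$ for all $t>0$, we have $t(u)\to0$ as
$u\uparrow z_0$.

Follow this curve leftwards from $z_0$ until it first meets $|z|=R$, at a point
$z_1$. On this arc $\Phi$ is real, and
\begin{equation}\label{grad}
\Re\Phi'=\omega/t>0,\qquad\Im\Phi'\ge t\Lambda''(|z|)\ge0 .
\end{equation}
Hence $t$ increases along the arc, while $\Phi$ decreases at rate $|\Phi'|$ per
unit length. By (\ref{deff}) and (M2),
\begin{equation}\label{zolo}
\pi f(x)=\int_{z_0}^{z_1}e^{\Phi}\,\d t
+O\big(Re^{\Phi(z_1)}+R|e^{\Phi(z_*)}|\big).
\end{equation}
This deformation is also valid when $z_0=-\theta$. Indeed $\Lambda'(-\theta+)$ is
then finite, so $U$ has no atom at $\theta$. Thus $|e^{\Phi}|=O(t^{-1/2})$ near
$-\theta$, and small arcs around this point contribute nothing in the limit.

\emph{Step 2: the main term.}
Let $\epsilon=(\theta''-\theta)/3$, and let $\zeta$ be the point of the arc with
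$|\zeta-z_0|=3\epsilon$. We claim that
\begin{equation}\label{main}
\int_{z_0}^{\zeta}e^\Phi\,\d t\ge c\,e^{\Phi(\zeta)},
\end{equation}
with $c$ independent of $R$ and $x$. The integral is at least
$e^{\Phi(\zeta)}\Im\zeta$. We may therefore assume $\Im\zeta<\epsilon$, so that
$\Re\zeta\le z_0-\frac52\epsilon$.

If $z_0\ge-\theta+\epsilon$, take $u=z_0-\epsilon/2$. Using
$\arctan a\ge a-a^3/3$ in (\ref{I2}), we find
\[
\frac\epsilon2\Lambda''(z_0)\le x-\Lambda'(u)
\le\frac{t(u)^2}3\int\frac{U(\d\xi)}{(\xi-\theta+\epsilon/2)^3}.
\]
As $\Lambda''(z_0)\ge\Lambda''((1-3\eta)R)\ge c$, we get $\Im\zeta\ge t(u)\ge c$,
and (\ref{main}) follows. If $z_0<-\theta+\epsilon$, we integrate by parts and use
(\ref{grad}), and then (\ref{omega}) for
$z_0-\frac52\epsilon\le u\le z_0-2\epsilon$:
\[
\int_{z_0}^\zeta e^\Phi\d t\ge\int_{z_0}^\zeta te^\Phi|\d\Phi|
\ge e^{\Phi(\zeta)}\int_{z_0}^\zeta\omega\,|\d u|
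\ge\frac{\pi\epsilon}4U([0,\theta+\epsilon])\,e^{\Phi(\zeta)}.
\]
This proves (\ref{main}).

Now put $w_0=\max(z_0,0)/R$. We have $\Re\Lambda(\zeta)\ge R^2\lambda(w_0)-o(R^2)$.
When $z_0\ge3\epsilon$ this follows from (\ref{scaling}). Otherwise $\zeta$ is
bounded, and (\ref{thorin}) gives $\Re\Lambda(\zeta)\ge-C\log R$. Since
$|\Re\zeta-Rw_0|\le\theta''$, we conclude that
\begin{equation}\label{phizeta}
\Phi(\zeta)\ge-R^2V(x/R)-\theta''x_--o(R^2).
\end{equation}

\emph{Step 3: the errors.}
After $\zeta$, the arc crosses the annulus $(1-2\eta)R\le|z|\le(1-\eta)R$. There
$u\le(1-3\eta)R$, so either $t\ge\eta R$ or $u\le-R/4$. In both cases
(\ref{grad}) and (\ref{omega}) give $|\Phi'|\ge cR$. Hence
$\Phi(z_1)\le\Phi(\zeta)-cR^2$. The same bound holds for $\Re\Phi(z_*)$, by
(\ref{end}), (\ref{phizeta}) and $V(x/R)\le1/4$. The error in (\ref{zolo}) is thus
negligible, and (\ref{low}) follows.
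\end{proof}

Just beyond $x=R$, the function $f$ oscillates.

\begin{lem}\label{osc}
There are $\delta_0\in(0,1)$ and a continuous function
$\ell:[1,1+\delta_0]\to\C$, smooth on $(1,1+\delta_0]$, such that $\ell(1)=-1/4$
and, for $1<y\le1+\delta_0$,
\[
\Re\ell(y)\le-V(y),\qquad|\ell'(y)|\le2,\qquad0<|\Im\ell'(y)|\le\tfrac32\sqrt{y-1}.
\]
On every compact interval $I\subset(1,1+\delta_0]$ there are functions
$\ell_R\to\ell$ in $C^2(I)$ such that, uniformly on $I$,
\[
f(Ry)=e^{R^2\Re\ell_R(y)}\big(\cos(R^2\Im\ell_R(y))+o(1)\big).
\]
\end{lem}

\begin{proof}
For small $\alpha>0$ let $w=\exp(1-\alpha\cot\alpha+\i\alpha)$. Then
$y=\lambda'(w)$ is real, and
\[
y=1+\tfrac12\alpha^2+O(\alpha^4),\qquad
w=1+\i\alpha-\tfrac16\alpha^2+O(\alpha^3).
\]
This defines $w=w(y)$ for $y$ slightly larger than $1$. Put
$\ell(y)=\lambda(w(y))-yw(y)$. Then $\ell'=-w(y)$ and
$\Re\ell(1+\delta)=-\frac14-\delta+\frac16\delta^2+o(\delta^2)$, whereas
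$-V(1+\delta)=-\frac14-\delta+\frac12\delta^2$. The stated properties of $\ell$
follow.

Consider $\Re(\lambda(w)-yw)$ on the quarter circle $|w|=|w(y)|$,
$0\le\arg w\le\pi/2$. At the critical point $w(y)$, its second derivative with
respect to the angle is $\Re(w^2\log w)=-\frac53\alpha^2+O(\alpha^4)<0$. Its
derivative with respect to $\Re w$ is strictly concave, by (\ref{I3}) applied to
$\lambda$. So the only other possible local maximum is the end $\arg w=\pi/2$. The
value there is close to $-3/4$, while the value at $w(y)$ is close to $-1/4$.

This quarter circle, followed by the short segment to $z_*/R$, is therefore a
contour on which the real part has a unique non-degenerate maximum, located at a
simple saddle point. By (\ref{scaling}), $\lambda_R(w)-yw$ has a simple critical
point $w_R(y)\to w(y)$, uniformly for $y$ in a complex neighbourhood of $I$. Move
the contour by $o(1)$ so that it passes through $w_R(y)$. The saddle point method
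applied to (\ref{deff}) then gives the result, with
\[
e^{R^2\ell_R(y)}=\frac1{\pi\i}\Big(\frac{2\pi}{-\lambda_R''(w_R)}\Big)^{1/2}
e^{R^2(\lambda_R(w_R)-yw_R)}. \qedhere
\]
\end{proof}

The next lemma shows that $f$ represents $L$ on polynomials of moderate growth.

\begin{lem}\label{rep}
Let $Q=Q_R$ be polynomials with $|Q(Ry)|\le\exp(CR^2\sqrt{1+|y|})$ on $\C$. Assume
that for some $a<3/4$, locally uniformly in $y\in\C$,
\[
R^{-2}\log|Q(Ry)|\le a+\tfrac34|y-2|+o(1).
\]
Then $L(Q)=\int_{-\infty}^{2R}Q(x)f(x)\,\d x+O(e^{-cR^2})$.
\end{lem}

\begin{proof}
Let
\[
B(z)=e^{-2Rz}\sum_k\frac{Q^{(k)}(2R)}{z^{k+1}}
=\frac{e^{-2Rz}}z\int_0^\infty Q(2R+\tau/z)e^{-\tau}\d\tau .
\]
By Taylor's formula at $2R$, $L(Q)$ is the residue of $\Psi_KB$ at $0$. Close
$\mathcal C$ by the polygonal line $z_*\to-\theta/2\to\bar z_*$. On this line
$\Re z<0$, so $B(z)=-\int_{-\infty}^{2R}Q(x)e^{-xz}\d x$. The theorems of Fubini
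and Cauchy give the exact formula
\[
L(Q)=\int_{-\infty}^{2R}Qf\,\d x+\frac1{2\pi\i}\int_{\mathcal C}\Psi_KB\,\d z .
\]
By (\ref{circle}) with $y=2$, the last term is at most
\[
e^{(-3/4+o(1))R^2}\int_0^\infty\max_{|y-2|=\tau}|Q(Ry)|\,e^{-R^2\tau}\d\tau
\le e^{(a-3/4+o(1))R^2}. \qedhere
\]
\end{proof}

\subsection{Comparison functions}\label{sec:g}
For $0<b\le1$ and $y\in\C\setminus(-\infty,b]$, let $s=\sqrt{y-b}$, with
$\Re s>0$, and let $p=p_b(w)=\sqrt{(b-\lambda'(w))_+}$. Define
\[
g_b(y)=\frac2\pi\int_0^1\Big[(s^2+p^2)\arctan\frac ps+ps\Big]\d w,\qquad
\beta_b=\frac4\pi\int_0^1p_b(w)\,\d w .
\]
Then $\beta_b$ is continuous in $b$, and $\beta_1=4\sqrt\kappa$.

\begin{lem}\label{g}
The following hold.
\begin{enumerate}
\item $\Re g_b$ extends to a continuous subharmonic function on $\C$, equal to $V$
on $(-\infty,b]$.
\item Off this half-line, $\Re g_b-\beta_b\Re s$ is positive and bounded. It is
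$O(|s|^{-2}\Re s)$ at infinity.
\item $g_b<V$ on $(b,2]$. In particular $g_1(2)<3/4$.
\item $\Re g_b(y)\le g_1(2)+\frac12|y-2|$ on $\C$.
\end{enumerate}
\end{lem}

\begin{proof}
As $s$ tends to a point $\i\tau$, the real part of the bracket tends to
$\frac\pi2(p^2-\tau^2)_+=\frac\pi2(y-\lambda'(w))_+$. This gives the continuity
and the boundary values. Next,
\begin{equation}\label{gprime}
g_b'(y)=\frac2\pi\int_0^1\arctan\frac ps\,\d w .
\end{equation}
This function is positive on $(b,\infty)$, has non-positive imaginary part in the
upper half-plane, and vanishes at infinity. It is therefore a Stieltjes transform
$\int(y-\xi)^{-1}\varpi(\d\xi)$ of a positive measure $\varpi$ on $(-\infty,b]$;
see \cite[Chapter 7]{SSV}. Hence
\begin{equation}\label{pot}
\Re g_b(y)=g_b(2)+\int\log\Big|\frac{y-\xi}{2-\xi}\Big|\varpi(\d\xi)
\le g_b(2)+g_b'(2)|y-2|,
\end{equation}
and (1) follows.

For $|s|>1$, $g_b-\beta_bs$ is a convergent series in odd powers of $1/s$ with real
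coefficients. This gives the bounds in (2). Positivity follows from the maximum
principle, since the boundary values $V$ are non-negative and not identically
zero.

For $b<y\le1$, formula (\ref{gprime}) gives
$g_b'(y)<|\{w\in[0,1]:p_b(w)>0\}|\le V'(y)$. So $g_b<V$ on $(b,1]$. For $y>1$ it
gives $g_b'\le g_1'$, so $g_b\le g_1$ on $[1,2]$. It remains to treat $g_1$. From
$\log w\le w-1$ we get $p_1(w)\le1-w$. By Jensen's inequality,
\[
g_1'(1+\delta)\le\frac2\pi\arctan\frac1{2\sqrt\delta}=1-k(\delta),\qquad
k(\delta):=\frac2\pi\arctan(2\sqrt\delta).
\]
The function $k$ is concave and $k(0)=0$. So for $0<\delta\le1$,
\[
\int_0^\delta k\ge\delta^2\int_0^1k=\frac{5\arctan2-2}{2\pi}\,\delta^2>\frac{\delta^2}2 .
\]
Thus $g_1(1+\delta)<\frac14+\delta-\frac12\delta^2=V(1+\delta)$, which proves (3).
Finally $g_b'(2)\le\frac2\pi\arctan\frac12<\frac12$, and (\ref{pot}) gives (4).
\end{proof}

We shall also use the Laguerre polynomials
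$\mathcal L_n(z)=\sum_k\binom nk(-z)^k/k!$. They are orthonormal for
$e^{-x}\d x$ on $(0,\infty)$, their zeros are positive, and
\begin{equation}\label{lag}
|\mathcal L_n(z)|\le e^{2\sqrt{n|z|}}\quad(z\in\C),\qquad
|\mathcal L_n(x)|\le e^{x/2}\quad(x\ge0).
\end{equation}
The first bound is immediate from the series. For the second, see
\cite[Section 7.21]{szego}.

\subsection{Positivity below the critical degree}

\begin{prop}\label{pos}
Let $0<\nu<\kappa/\theta$. For large $R$, we have $L(P^2)>0$ for every non-zero
real polynomial $P$ of degree $n\le\nu R^3$.
\end{prop}

\begin{proof}
Suppose that there are counterexamples $P=P_R$ along a sequence $R\to\infty$.
Choose $\theta''\in(\theta,2\theta)$ and $b<1$ with $4\sqrt{\nu\theta''}\le\beta_b$.
Normalize $P$ by
\begin{equation}\label{norm}
\int_{-\infty}^{bR}P(x)^2e^{-R^2V(x/R)-\theta''x_-}\d x=1,
\end{equation}
and put $h_R(y)=R^{-2}\log|P(Ry)|^2$. Expand $P$ in the polynomials
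$\mathcal L_k(-\theta''x)$. The Cauchy--Schwarz inequality and (\ref{lag}) give
\begin{equation}\label{crude}
h_R(y)\le\beta_b\sqrt{|y|}+o(1)\qquad\text{uniformly on }\C .
\end{equation}
On an interval $J$ of length $1$, the Legendre expansion gives
$\max_JP^2\le(n+1)^2\int_JP^2$. So $h_R\le V+o(1)$, locally uniformly on
$(-\infty,b]$.

Let $h(y)=\limsup_{R\to\infty,\,y'\to y}h_R(y')$. This function is subharmonic or
identically $-\infty$. By (\ref{crude}) and the two-constants theorem in small
discs slit along $(-\infty,b]$, we have $h\le V$ on this half-line.

Now regard $h-\Re g_b$ as a function of $s$ in the right half-plane. It is
non-positive on the imaginary axis. By (\ref{crude}) and Lemma \ref{g}(2), it is at
most $C(1+|s|)$, and it is bounded above on the positive axis. The
Phragm\'en--Lindel\"of principle in each quadrant shows that it is bounded above,
and hence it is non-positive. Thus
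\[
h_R\le\Re g_b+o(1)\qquad\text{locally uniformly on }\C .
\]

By Lemma \ref{g}(3)--(4), Lemma \ref{rep} applies to $Q=P^2$. Fix $b'\in(b,1)$ and
cut $\int P^2f$ into three parts. The part over $(-\infty,bR]$ is at least
$e^{-o(R^2)}$, by (\ref{low}) and (\ref{norm}). The part over $[bR,b'R]$ is
non-negative, by (\ref{low}) with $b'$. The part over $[b'R,2R]$ is
$O(e^{-cR^2})$, by (\ref{up}) and Lemma \ref{g}(3). So $L(P^2)>0$ for large $R$, a
contradiction.
\end{proof}

\subsection{A negative square above the critical degree}

\begin{prop}\label{neg}
Let $\nu>\kappa/\theta$ and $n=\lfloor\nu R^3\rfloor$. For large $R$ there is a real
polynomial $P=\sum_{k\le n}p_kx^k$ with
\[
L(P^2)\le-1,\qquad|p_k|\le e^{Cn}n^{-k}.
\]
\end{prop}

\begin{proof}
We shall take $P=P_0T$. The factor $P_0$ concentrates $P^2|f|$ slightly to the
right of $R$, and the factor $T$ selects the negative values of $f$ there.

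\emph{Step 1: parameters.}
Fix $0<\theta_1<\theta'<\theta$ with $\kappa/\theta_1<\nu$. We choose $\tau>0$,
then $\delta\in(0,\delta_0]$, then $\epsilon>0$, each small enough in terms of the
previous ones. Let $s=\sqrt{y-1}$ and $q=g_1+\epsilon s$. By Lemma \ref{g}(3) we
may assume that $q<V$ on $[1+\delta,2]$.

On $[1,1+\delta]$, the function $\chi=q+\Re\ell$ satisfies $\chi(1)=0$,
$\chi'(1+)=+\infty$ and $\chi\le q-V$. Its maximum $\chi_*$ is thus positive.
Choose $\delta_1\in(0,\delta)$ with $q-V<\chi_*/2$ on $[1,1+\delta_1]$, and put
$I=[1+\delta_1,1+\delta]$. All maximizers of $\chi$ are interior to $I$.

\emph{Step 2: the factor $P_0$.}
By Lemma \ref{g}(2) there is $\beta\in(\beta_1+\epsilon,\beta_1+2\epsilon)$ such
that $\beta s<q$ on $[1,2]$. The function
\[
\tilde q=\max(\Re q,\ \beta\Re s)
\]
is continuous and subharmonic on $\C$. It equals $V$ on $(-\infty,1]$ and $\Re q$
near $[1,2]$. By Lemma \ref{g}(2) again, it equals $\beta\Re s$ outside a compact
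subset of some open disc $\mathbb D$ centred at $0$.

Let $n_1=\lfloor\beta^2R^3/(16\theta_1)\rfloor$ and
$P_1(x)=\mathcal L_{n_1}(\theta_1(R-x))$. By (\ref{lag}),
$R^{-2}\log|P_1(Ry)|^2\le\beta|s|$. For $y>1$ all terms of the series are
positive, and the term of index
$\lfloor\sqrt{n_1\theta_1R(y-1)}\rfloor=o(n_1)$ shows that the left side tends to
$\beta s$. Since $P_1(Ry)$ has no zeros off $(-\infty,1]$, Vitali's theorem gives
\[
R^{-2}\log|P_1(Ry)|^2\longrightarrow\beta\Re s
\]
locally uniformly off this half-line. These subharmonic functions are locally
bounded above, so they converge in $L^1_{\mathrm{loc}}(\C)$ and their Riesz
measures converge vaguely \cite[Section 3.2]{hormander}.

The function $\tilde q-\beta\Re s$ has compact support in $\mathbb D$. So the Riesz
measures of $\tilde q$ and $\beta\Re s$ give the same mass to $\mathbb D$, and
$\tilde q-\beta\Re s$ is the logarithmic potential of their difference. Replace
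the zeros of $P_1(Ry)$ in $\mathbb D$ by the same number of points of
$\mathbb D$, keeping the leading coefficient. We choose these points symmetric
under conjugation and in the support of the Riesz measure of $\tilde q$, in such a
way that $2R^{-2}$ times their counting measure converges weakly to this measure
on $\mathbb D$. Call the resulting real polynomial $P_0(Ry)$.

Then $R^{-2}\log|P_0(Ry)|^2\to\tilde q$ in $L^1_{\mathrm{loc}}$. Near $I$ these
functions are harmonic, so the convergence holds in $C^1(I)$. By Hartogs' lemma
\cite[Theorem 3.2.13]{hormander},
\begin{equation}\label{P0}
R^{-2}\log|P_0(Ry)|^2\le\tilde q(y)+o(1)\qquad\text{locally uniformly on }\C .
\end{equation}
Outside a neighbourhood of $\overline{\mathbb D}$ we have
$|P_0(Ry)/P_1(Ry)|=e^{o(R^2)}$, uniformly. With (\ref{lag}) this gives
\begin{equation}\label{P0left}
P_0(x)^2\le\exp\big(R^2V(x/R)+\theta_1x_-+o(R^2)\big)\qquad(x\le R).
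\end{equation}

\emph{Step 3: the factor $T$.}
Let $\vartheta(y)=R^2\Im\ell_R(y)$. Define $j(x)=\sin(\frac12\vartheta(x/R))$ on
$RI$, and extend $j$ continuously by constants on both sides. By Lemma \ref{osc},
$|j'|\le\sqrt\delta\,R$ for large $R$. Parametrize $J=[-R^3,2R]$ by
$x=2R-(R^3+2R)\sin^2(\varphi/2)$. On $[R,2R]$ we have $|\d x/\d\varphi|\le2R^2$.
So $j$ is an even periodic function of $\varphi$ with Lipschitz constant at most
$2\sqrt\delta R^3$.

By Jackson's theorem, there is a real polynomial $T$ of degree at most $\tau R^3$
with $|T-j|\le C\sqrt\delta/\tau$ on $J$. We choose $\delta$ so that this is at
most $1/20$. Then $|T^2-j^2|\le1/8$ on $J$, and the Bernstein--Walsh inequality
gives
\begin{equation}\label{T}
|T(x)|\le2\exp\big(C\tau R^{3/2}\operatorname{dist}(x,J)^{1/2}\big)\qquad(x\in\C).
\end{equation}
In both bounds $C$ is absolute. In particular $|T(x)|\le2e^{C\tau x_-}$ for real
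$x\le2R$.

\emph{Step 4: conclusion.}
Since $\beta_1^2=16\kappa$, the degree of $P=P_0T$ is at most $n$ when $\tau$ and
$\epsilon$ are small. We have $|P(Ry)|\le\exp(CR^2\sqrt{1+|y|})$ on $\C$, and
Cauchy's inequality on $|x|=n$ gives the bound on $p_k$. By (\ref{P0}), (\ref{T})
and Lemma \ref{g}, locally uniformly,
\[
R^{-2}\log|P(Ry)|^2\le g_1(2)+\tfrac12|y-2|+2\epsilon|s|+C\tau|y-2|^{1/2}+o(1).
\]
So Lemma \ref{rep} applies to $P^2$, again for small $\tau$ and $\epsilon$.

By (\ref{up}) and (\ref{P0left}), $\int_{-\infty}^RP^2|f|\le e^{o(R^2)}$, provided
that $\theta_1+2C\tau<\theta'$. The set $[R,2R]\setminus RI$ contributes at most
$e^{(\chi_*/2+o(1))R^2}$. On $I$, write
\[
F(y)=P_0(Ry)^2e^{R^2\Re\ell_R(y)}=e^{R^2\chi_R(y)}.
\]
Then $\chi_R\to\chi$ in $C^1(I)$, and $\int_IF=e^{(\chi_*+o(1))R^2}$. Lemma
\ref{osc} yields
\[
\frac{L(P^2)}R\le\int_IF\cos\vartheta\,\sin^2\frac\vartheta2\,\d y
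+\Big(\frac18+o(1)\Big)\int_IF\,\d y .
\]
Now $\cos\vartheta\sin^2\frac\vartheta2=-\frac14+\frac12\cos\vartheta-\frac14\cos2\vartheta$.
Since $\Im\ell'$ does not vanish on $I$, an integration by parts gives, for
$k=1,2$,
\[
\Big|\int_IF\cos(k\vartheta)\Big|\le C\int_IF|\chi_R'|
+CR^{-2}\Big(\int_IF+\max_{\partial I}F\Big)=o\Big(\int_IF\Big).
\]
The last step holds because the probability density $F/\int_IF$ concentrates near
the maximizers of $\chi$, where $\chi'=0$. Hence
$L(P^2)\le(-\frac18+o(1))R\int_IF$, which tends to $-\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{cubic}}
Propositions \ref{pos} and \ref{neg} give $m(K)\sim\kappa R^3/\theta$. Since
$R\sim\rho K$, this proves (2).

For $K'>K$ we have $L_{K'}(Q)=L_K(\tilde Q)$, where
$\tilde Q(x)=\E[Q(x+\sqrt{\log(K'/K)}\,\Nn)]$. If $Q\ge0$ and $Q\ne0$, then
$\tilde Q$ has a positive minimum. Therefore, if the form $P\mapsto L_K(P^2)$ is
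positive semidefinite in degree at most $n$, the form for $K'$ is positive
definite in the same degrees. So $m$ is non-decreasing, and it is finite by (2).

If $H_{m(K)}(K)=0$, the form for $K$ is positive semidefinite in degree at most
$m(K)$, and so $m(K')>m(K)$ for all $K'>K$. A non-decreasing function with values
in the positive integers has only finitely many such points in a bounded
interval. This proves (1). \qed

\section{Growing values of $K$ and the proof of Theorem \ref{uniform}}

We keep $\sigma=1$ and $v=\log(N/K)$, and we may assume $\varepsilon<1$. In both
bounds below, $n$ is of order $K^3$. Taking $C_\varepsilon$ large makes $n$ and
$v/n$ as large as we wish. In particular, for any fixed $c$ and $C$, we may assume
that
\begin{equation}\label{absorb}
N^{-c}\le(n/v)^{2n},\qquad
e^{Cn}K^C\log N\le(v/n)^{\varepsilon n/10}.
\end{equation}
For the second inequality, write $\log v=\log(v/n)+\log n$. We also have
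$\log(v/n)=\log(K^{-3}\log N)+O(1)$, and $|\Psi_K(z)|\le K^C$ for $|z|\le r$. By
Lemma \ref{common}(1),
\begin{equation}\label{cf}
\E[e^{\i tX_N}]=e^{-vt^2/2}\big(\Psi_K(\i t)+O(1/N)\big)\qquad(-r\le t\le r).
\end{equation}

\subsection{The upper bound}
Let $n=m(K)-1$. Since $H_0,\dots,H_n$ are positive, the truncated Hamburger moment
problem has a solution: there is $W$ with $\E[W^k]=L(x^k)$ for $k\le2n$. By
Cauchy's inequality, $|L(x^k)|\le K^Ck!\,r^{-k}$. Taylor's formula then gives
\[
\big|\E[e^{\i tW}]-\Psi_K(\i t)\big|\le3K^C(|t|/r)^{2n}\qquad(|t|\le r/2).
\]
By (\ref{cf}), Lemma \ref{common}(2) and Fourier inversion, the densities of $X_N$
and $W+\sqrt v\,\Nn$ differ uniformly by at most $K^C(Cn/v)^n+CN^{-c}$.

The total variation distance is the integral of the positive part of the first
density minus the second. By Lemma \ref{common}(1),
$\mathbb P(|X_N|>r\log N)=O(N^{-c})$. Hence
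\[
D_N(K)\le C\log N\,\big(K^C(Cn/v)^n+N^{-c}\big).
\]
The upper bound in (1) follows from (\ref{absorb}) and Theorem \ref{cubic}.

\subsection{The lower bound}
Take $P$ and $n$ from Proposition \ref{neg}, with
$\nu=(1+\varepsilon/2)\kappa/\theta$. We replace $P$ by a trigonometric polynomial
with small frequencies. Let $a_k$ be the Taylor polynomial of degree $2n$ of
$(\arcsin)^k$. Its coefficients are non-negative, and their sum is at most
$(\pi/2)^k$. For complex $0<|t|\le r$, put
\[
P_t(x)=\sum_{k\le n}p_k\Big(\frac{4n}t\Big)^ka_k\Big(\sin\frac{tx}{4n}\Big),\qquad
P_t(x)^2=\sum_{|j|\le4n}b_j(t)e^{\i jtx/(4n)} .
\]
The $b_j$ are polynomials in $1/t$, and the bound on $p_k$ gives
$\sum_j|b_j(t)|\le e^{Cn}|t|^{-2n}$. Define
\[
E(t)=\sum_{|j|\le4n}b_j(t)\,\Psi_K\Big(\frac{\i jt}{4n}\Big).
\]
As a series in $t$ whose coefficients are polynomials in $x$, we have
$P_t=P+O(t^{n+1})$. The Laurent series of $E$ is obtained by applying $L$ to the
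coefficients of $P_t^2$. So $E$ is holomorphic on $|t|\le r$, and
$E(t)=L(P^2)+O(t^{n+1})$. As $|E|\le e^{Cn}$ on $|t|=r$, the Schwarz lemma gives
\[
|E(t)-L(P^2)|\le2e^{Cn}(|t|/r)^{n+1}.
\]
Take $t=\sqrt{n/v}$. For large $C_\varepsilon$ we obtain $E(t)\le-1/2$.

Now let $W$ be arbitrary, and let $d=d_{\mathrm{TV}}(X_N,W+\sqrt v\,\Nn)$. By
(\ref{cf}),
\[
\big|\E[e^{\i\tau W}]-\Psi_K(\i\tau)\big|\le2de^{n/2}+C/N\qquad(-t\le\tau\le t).
\]
Since $P_t$ is real, $\E[P_t(W)^2]\ge0$. Therefore
\[
\tfrac12\le\E[P_t(W)^2]-E(t)\le e^{Cn}(v/n)^n\big(2de^{n/2}+C/N\big).
\]
By (\ref{absorb}) the term $C/N$ is negligible, and $D_N(K)\ge e^{-Cn}(n/v)^n$. As
$n\sim(1+\varepsilon/2)\kappa_XK^3$, this completes the proof of (1).

\subsection{The threshold for a power of $N$}
Apply (1) with $\varepsilon=1/2$ and $K^3=a\log N$, where
$0<a\le a_0:=\min(1/2,1/C_{1/2})$ is fixed. For large $N$,
\[
N^{-\frac32\kappa_Xa\log(1/a)}\le D_N(K)\le N^{-\frac12\kappa_Xa\log(1/a)} .
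\]
Let $0<\alpha\le\frac12\kappa_Xa_0\log(1/a_0)$. Then $D_N(K)\le N^{-\alpha}$ for
$a=a_0$, and $D_N(K)>N^{-\alpha}$ when $a$ is small enough in terms of $\alpha$.
In both cases $v=\log N-\frac13\log\log N+O_\alpha(1)$. Since $\Delta(X_N,v)$ is
non-decreasing in $v$, part (2) follows. \qed

\begin{thebibliography}{99}

\bibitem{BA} Y. Barhoumi-Andr\'eani, \emph{On Stein's method and mod-$*$
convergence}, arXiv:1701.03086.

\bibitem{barnes} E. W. Barnes, \emph{The theory of the G-function}, Quart. J.
Math. \textbf{31} (1900), 264--314.

\bibitem{bondesson} L. Bondesson, \emph{Generalized Gamma Convolutions and Related
Classes of Distributions and Densities}, Lecture Notes in Statistics 76, Springer,
1992.

\bibitem{BHNY} P. Bourgade, C. Hughes, A. Nikeghbali and M. Yor, \emph{The
characteristic polynomial of a random unitary matrix: a probabilistic approach},
Duke Math. J. \textbf{145} (2008), 45--69.

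\bibitem{BD} N. Bradinoff and M. Duits, \emph{Benford's law and the C$\beta$E},
arXiv:2302.02932.

\bibitem{fan} K. Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. USA
\textbf{39} (1953), 42--47.

\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali, \emph{Mod-$\phi$
convergence, II: estimates on the speed of convergence}, arXiv:1705.10485.

\bibitem{hormander} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser,
1994.

\bibitem{JKN} J. Jacod, E. Kowalski and A. Nikeghbali, \emph{Mod-Gaussian
convergence: new limit theorems in probability and number theory}, Forum Math.
\textbf{23} (2011), 835--873.

\bibitem{KS} J. P. Keating and N. C. Snaith, \emph{Random matrix theory and
$\zeta(1/2+it)$}, Comm. Math. Phys. \textbf{214} (2000), 57--89.

\bibitem{KNN} E. Kowalski, J. Najnudel and A. Nikeghbali, \emph{A characterization
of limiting functions arising in mod-$*$ convergence}, arXiv:1304.2179.

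\bibitem{lindsay} B. G. Lindsay, \emph{Moment matrices: applications in mixtures},
Ann. Statist. \textbf{17} (1989), 722--740.

\bibitem{NY} A. Nikeghbali and M. Yor, \emph{The Barnes G function and its
relations with sums and products of generalized Gamma convolution variables},
arXiv:0707.3187.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External
Fields}, Springer, 1997.

\bibitem{SSV} R. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein
Functions}, 2nd ed., de Gruyter, 2012.

\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math.
Soc., 1975.

\bibitem{WY} Y. Wu and P. Yang, \emph{Optimal estimation of Gaussian mixtures via
denoised method of moments}, arXiv:1807.07237.

\bibitem{zolotarev} V. M. Zolotarev, \emph{One-dimensional Stable Distributions},
Amer. Math. Soc., 1986.

\end{thebibliography}

\end{document}
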